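# THE COST OF DE-BIASING: OPTIMAL MATRIX–VECTOR COMPLEXITY OF HIGH-DIMENSIONAL CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse regression with $n$ observations and $p$ predictors can be fitted with logarithmically many multiplications by the design matrix, whereas the usual confidence intervals call for $p$ further fits. We determine how much of this gap is unavoidable. Suppose that each row of the precision matrix has at most $d$ nonzero entries, where $d$ does not exceed the sparsity of the regression, and that $p\ge n\log^3p$. We prove that, up to logarithmic factors, $d\min(d,p/n)$ matrix–vector products are necessary and sufficient to obtain efficient intervals for all coefficients. The lower bound is unconditional. It covers adaptive procedures with unlimited computation between products, and it excludes even intervals of the right order of length. Its proof shows that a short sequence of adaptive products can be simulated from independent rows of the design. The matching upper bound comes from partitioning the predictors at several resolutions.

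**Key words and phrases:** Big data, confidence intervals, de-biased estimator, divide and conquer, first-order methods, query complexity.

## 1. Introduction

In large regression problems, computing time is spent mostly on multiplying vectors by the design matrix and its transpose. By this measure, sparse estimation is cheap. Proximal gradient methods reach the statistical accuracy of the Lasso after logarithmically many such products (Agarwal, Negahban and Wainwright (2012); Xiao and Zhang (2013)).

Inference appears to be far more expensive. The de-biased estimators of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) solve one auxiliary problem for each of the $p$ coefficients. Divide and conquer methods distribute this work over subsamples (Lee et al. (2017); Battey et al. (2018)). Zheng et al. (2021) singled out the auxiliary problems as the bottleneck. They showed that these can be solved on much smaller subsamples than the initial estimator needs, without lengthening the intervals asymptotically.

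These results leave open whether inference is intrinsically more expensive than estimation, and if so, by what factor. A bound on the split size concerns one family of procedures. It does not exclude a different procedure that delivers every interval for the price of a few Lasso fits. We settle the question for the number of matrix–vector products. If the rows of the precision matrix are $d$-sparse and $p\ge n\log^3p$, the cost of de-biasing is

$$Q_*=d\min\left(d,\frac pn\right) \tag{1.1}$$

products, up to powers of $\log p$.

Our contributions are threefold. First, we prove that no procedure using substantially fewer than $Q_*$ products gives valid intervals of length $O(n^{-1/2})$ for all coefficients. Estimation and inference are therefore polynomially separated when $d$ grows polynomially, without any complexity-theoretic conjecture. Second, we give a fast procedure that partitions the predictors. It needs about $dp/n$ regularized solves, in place of $p$, when the absolute row sums of the precision matrix are moderate. Third, we remove the restriction on row sums, which makes (1.1) sharp over the whole sparse precision class.

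Section 2 describes the cost model and the procedures. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Complete proofs follow in the Supplementary Material.

## 2. Scalable Inference with Partitioned Predictors

We work with the model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where the rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. Write $\Omega=\Sigma^{-1}$, $\omega_j=\Omega e_j$ and $L=\log p$, where $e_j$ is the $j$th standard basis vector.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\Omega\|_1$ is the largest absolute row sum. For a matrix $W$, let $\|W\|_{(N)}$ be the largest operator norm of a submatrix with at most $N$ rows and $N$ columns. For a vector, this is the Euclidean norm of its $N$ entries of largest magnitude. The vector $v_F$ agrees with $v$ on $F$ and vanishes elsewhere.

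Fix $M\ge2$. The class $\mathcal P(s,d)$ consists of the parameters for which $\beta$ is $s$-sparse, $\|\beta\|\le M$, every $\omega_j$ is $d$-sparse, and $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. The bounds $s,d,M$ are known. Constants $C$ depend only on $M$ and may change between lines.

**1. The cost of the de-biasing step.** A *$Q$-product procedure* receives $y$ and requests at most $Q$ products of the form $Xv$ or $X^Tu$. Each request may depend on earlier answers and on random coins. Answers are exact, and all other computation is free. The procedure then reports intervals $I_1,\dots,I_p$.

Reading a row or a column costs one product. Multiplying by the Gram matrix of any subsample costs two. The model therefore includes proximal gradient, conjugate gradient, message passing and sketching methods, and their subsampled versions.

Our procedures reserve $O(L^3)$ disjoint *blocks* of $\widetilde n=\lfloor n/L^4\rfloor$ rows. The other $n_1=n\{1-o(1)\}$ rows form the main sample $(X_1,y_1)$. From it we compute an initial estimator $\widehat\beta^{\rm init}$ and its score

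$$g=X_1^T(y_1-X_1\widehat\beta^{\rm init})/n_1 .$$

The ideal bias correction is $\Omega g$. We seek a vector $\widehat w$ such that, with probability tending to one,

$$\|\widehat w-\Omega g\|_\infty\le C\|g\|_\infty/L . \tag{2.1}$$

We then report

$$\widehat\beta=\widehat\beta^{\rm init}+\widehat w,\qquad I_j=\widehat\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\,(\widehat\Omega_{jj}/n)^{1/2}, \tag{2.2}$$

where $\Phi$ is the standard normal distribution function.

**2. A regularized solver.** Let $R$ be a $p\times r$ matrix and $\mathcal N$ a seminorm on such matrices. Put $\kappa=C_0(L/\widetilde n)^{1/2}$ for a large constant $C_0$, and $T=\lceil M^2L\rceil$. Let $\widehat\Sigma_0,\dots,\widehat\Sigma_{T-1}$ be the Gram matrices of different blocks, each divided by its number of rows. Starting from $W_0=R$, define

$$W_{t+1}\in\arg\min\Big\{\|W\|:\ \mathcal N\big(W-(I-\widehat\Sigma_t/M)W_t\big)\le\kappa\|W_t\|\Big\},\qquad H=\frac1M\sum_{t<T}W_t. \tag{2.3}$$

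This approximately solves $\Sigma H=R$ using $2rT$ products. When $r=1$ and $\mathcal N=\|\cdot\|_\infty$, each minimization is soft thresholding, and one call costs no more in order than one Lasso fit.

**3. Partitioning the predictors.** Suppose that $\|\Omega\|_1\le A$ for a known $A\ge1$. For any partition of the predictors, $\Omega g=\sum_G\Omega g_G$, and at most $d$ of the sets $G$ contribute to a given coordinate. Small sets give accurate solves but are numerous. We therefore solve for every large set, and correct the result using a random selection of smaller ones.

Choose $J$ with $d\le2^J<2d$, and put

$$q_\ell=2^{J-\ell}\left\lfloor\frac{\widetilde n}{A^2d^2L^5}\right\rfloor,\qquad 0\le\ell\le J .$$

At level $0$, divide the predictors into sets of size $q_0$, padding the last with dummy indices. Each set $G$ of level $\ell<J$ is split into two sets $G',G''$ of size $q_{\ell+1}$.

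For $G$ of level $\ell$, apply (2.3) to $R=g_G$ with $\mathcal N=\|\cdot\|_\infty$. Let $b_G$ be the output after entries of magnitude at most

$$\tau_\ell=4M^2A\kappa\sqrt{q_\ell}\,\|g\|_\infty$$

are set to zero. Draw independent $\chi_G\sim{\rm Bernoulli}(2^{-\ell})$, and let

$$\widehat w=\sum_{G\text{ of level }0}b_G+\sum_{\ell=0}^{J-1}2^\ell\sum_{G\text{ of level }\ell}\chi_G\,(b_{G'}+b_{G''}-b_G). \tag{2.4}$$

Only the terms with nonzero coefficients are computed, so the levels have comparable costs.

**4. A refined procedure for general precision matrices.** In $\mathcal P(s,d)$, the norm $\|\Omega\|_1$ can be of order $\sqrt d$, and then (2.4) loses a factor $d$. We avoid this loss by proceeding in stages. Each stage constructs vectors $\widetilde\omega_j$ that correct the solves of the next stage.

For this procedure, let $D=2^J\lceil40L\rceil$, where $J\ge0$ is the smallest integer giving $D\ge d$. Set

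$$N_\ell=2^{1-\ell}D,\qquad r=\lceil pDL^6/\widetilde n\rceil .$$

For each $F\subseteq\{1,\dots,p\}$, fix a $p\times r$ matrix $R$ whose rows vanish outside $F$ and which satisfies

$$\|R\|^2\le C(1+|F|/r),\qquad \tfrac12\|x\|^2\le\|R^Tx\|^2\le2\|x\|^2 \tag{2.5}$$

for every $4D$-sparse $x$ supported in $F$. Independent $N(0,1/r)$ entries have these properties with positive probability once $r\ge CDL$ (Baraniuk et al. (2008); Vershynin (2018)). With $R$ we associate the seminorm

$$\mathcal N(W)=\max_{1\le N\le4D}N^{-1/2}\|WR^T\|_{(N)} . \tag{2.6}$$

Initially $\widetilde\omega_j=0$ for all $j$. At stage $i=0,\dots,J$, draw a new chain $F_0\supseteq\dots\supseteq F_i$. Here $F_0=\{1,\dots,p\}$, and each element of $F_\ell$ is kept in $F_{\ell+1}$ independently with probability $1/2$.

For each $\ell\le i$, take the matrix $R$ of $F_\ell$ and compute $H$ by (2.3) on unused blocks. Compute $\widehat\Sigma H$ on one more unused block. Then, for every $j$, form

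$$a_{j\ell}=R\big\{H^Te_j+(R-\widehat\Sigma H)^T\widetilde\omega_j\big\},\qquad b_{j\ell}\in\arg\min_b\|a_{j\ell}-RR^Tb\|_{(2N_\ell)}, \tag{2.7}$$

where $b$ ranges over $N_\ell$-sparse vectors supported in $F_\ell$. At the end of the stage, replace $\widetilde\omega_j$ by

$$b_{j0}+\sum_{\ell=1}^i2^\ell\big\{b_{j\ell}-(b_{j,\ell-1})_{F_\ell}\big\}. \tag{2.8}$$

After the last stage, set $\widehat w_j=\widetilde\omega_j^Tg$. The same products serve all $j$.

**5. Comparison with existing works.** The procedure of Zheng et al. (2021) reads every row, which amounts to $n$ products. Their theory requires subsamples of size much larger than $s^2L^2$. Estimating $\Omega$ on just one subsample is a simple variation on their idea and gives the $d^2$ branch of our upper bound; we claim no novelty for it. Banerjee et al. (2025) obtain a closed-form correction when the predictors are uncorrelated. Our lower bound shows that no similarly cheap correction is valid over all sparse precision matrices, even those close to the identity.

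Cai and Guo (2017) give statistical limits for confidence intervals without a computational constraint. Our least favorable distributions use the hidden weak correlations found in their work and in Ren et al. (2015). Lower bounds for products and first-order methods are known for eigenvectors, least squares and estimation (Simchowitz, El Alaoui and Recht (2018); Braverman et al. (2020); Celentano, Montanari and Wu (2020)). We borrow sequential Gaussian conditioning from that literature. Sun et al. (2021) and Chewi et al. (2023) remove adaptivity by rotation invariance, which our sparse alternatives lack.

Two ingredients of our procedures also have precedents. Grouping the columns of a sparse matrix to save products goes back to Curtis, Powell and Reid (1974). Randomized telescoping is the multilevel method of Giles (2008) and Rhee and Glynn (2015). To our knowledge, the rate (1.1), the simulation by independent rows in Lemma 3, and the staged correction (2.7) are new.

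## 3. Theoretical Properties

All limits are taken as $n\to\infty$, with $\alpha\in(0,1/2)$ fixed. Intervals are *valid* over a class if

$$\liminf_{n\to\infty}\ \inf\ \min_{j\le p}P(\beta_j\in I_j)\ge1-\alpha,$$

where the infimum is over the class. Only marginal coverage is required. Valid intervals are *efficient* if, uniformly over the class and over $j$,

$$|I_j|=\{1+o_P(1)\}\,2\Phi^{-1}(1-\alpha/2)\,\sigma(\Omega_{jj}/n)^{1/2}.$$

This is the length attained by full-sample de-biasing.

**Condition 1.** *The dimensions satisfy $p\ge n$, $2\le d\le s$, $sL=o(\sqrt n)$ and $dL^6\le\sqrt n$.*

The restriction on $s$ is the usual one for de-biasing. The restriction $d\le s$ is weaker than the assumption $d\le\sqrt s$ of Zheng et al. (2021). We first record that estimation is cheap and that (2.1) is all that inference requires.

**Proposition 1.** *Under Condition 1, the following hold uniformly over $\mathcal P(s,d)$. With $O(L)$ products one obtains a consistent $\widehat\sigma$ and an initial estimator such that, with probability tending to one,*

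$$\|\widehat\beta^{\rm init}-\beta\|_1\le Cs\sqrt{L/n},\qquad\|g\|_\infty\le C\sqrt{L/n}. \tag{3.1}$$

*Another $O(dL^2)$ products give $\max_j|\widehat\Omega_{jj}-\Omega_{jj}|=o_P(1)$. If (2.1) holds, then the intervals (2.2) are efficient and*

$$\big\|\widehat\beta-\beta-\Omega X_1^T\varepsilon_1/n_1\big\|_\infty=o_P(n^{-1/2}),$$

*where $\varepsilon_1$ is the error vector of the main sample.*

The next theorem bounds the cost of achieving (2.1).

**Theorem 1.** *Under Condition 1, efficient intervals for all $p$ coefficients can be obtained as follows.*

**(A)** *(One subsample). Over $\mathcal P(s,d)$, $O(d^2L^3)$ products and polynomial time suffice.*

**(B)** *(Partitioned predictors). Suppose that $AdL^5\le\sqrt n$. Over the subclass with $\|\Omega\|_1\le A$, procedure (2.4) uses $O(A^2L^{11}dp/n)$ products and $O(A^2L^{11}dp^2)$ arithmetic operations in total.*

**(C)** *(Refined procedure). Over $\mathcal P(s,d)$, procedure (2.7)–(2.8) uses $O(L^{14}dp/n)$ products.*

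Part (C) uses exhaustive searches between products. Its role is to determine the number of products needed over the full class. Our main result shows that these counts cannot be improved beyond logarithmic factors.

**Theorem 2.** *Assume Condition 1. Let $h=h_n\ge1$ and $Q=Q_n$ satisfy*

$$h^2L^2=o\{\min(d,p/n)\},\qquad Q=o\left(\frac{Q_*}{h^2L^3}\right).$$

*Suppose that a $Q$-product procedure is valid over $\mathcal P(s,d)$. Then, under the distribution $P_0$ given by $\beta=0$, $\Sigma=I$ and $\sigma=1$,*

$$\liminf_{n\to\infty}\ \frac1{\lfloor p/2\rfloor}\sum_{j\le p/2}P_0\left(|I_j|\ge\frac h{2\sqrt n}\right)\ge1-2\alpha .$$

*The conclusion persists if validity is assumed only over the subclass with $\|\Omega\|_1\le2+h\sqrt L$.*

Thus a valid procedure with too small a budget must report long intervals for a positive fraction of the coefficients, even when the data are pure noise. Taking $h=L^{1/4}$ and combining the two theorems gives the announced rate.

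**Corollary 1.** *Assume Condition 1, $p\ge nL^3$ and $d\ge L^3$. Over $\mathcal P(s,d)$, efficient intervals for all coefficients can be obtained with $CQ_*L^{14}$ products. No procedure with $Q_*/L^4$ products gives valid intervals whose lengths are $O_P(n^{-1/2})$ uniformly in $j$. Both statements also hold over the subclass $\|\Omega\|_1\le L$, where the upper bound is attained in polynomial time.*

The corollary identifies when subsampling observations is the right approach. If $p\ge nd$, reading one subsample is optimal, and arbitrary adaptive products save only logarithmic factors. If $p$ is much smaller than $nd$, partitioning the predictors improves on part (A) by a factor of about $nd/p$.

For example, take $s=n^{0.4}$, $d=n^{0.2}$ and $p=n^{1.1}$. The theory of Zheng et al. (2021) asks for subsamples of more than $n^{0.8}$ rows. Part (A) costs about $n^{0.4}$ products, and the optimum is about $n^{0.3}$.

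The lower bound needs $p$ to be large relative to $n$. When $p\le n/2$, conjugate gradients compute least squares with $O(\log n)$ products. Repeating this on $\log^2n$ artificial Gaussian responses estimates all the standard errors. Hence the cost of root-$n$ intervals rises from polylogarithmic to about $d$ as $p/n$ passes from $1/2$ to a power of $L$.

Lastly, the cost can also be determined without any sparsity of the precision matrix when $p\ge ns$.

**Proposition 2.** *Suppose that $p\ge ns$ and $L^3\le s\le\sqrt n/L^6$. Over $\mathcal P(s,p)$, valid intervals of length $O_P(n^{-1/2})$ for all coefficients can be obtained with $O(s^2L^4)$ products, and cannot be obtained with $s^2/L^4$ products.*

## 4. Discussion

We have shown that de-biasing all coefficients costs $d\min(d,p/n)$ products, up to logarithmic factors, while estimation costs $O(\log p)$. The bottleneck identified by Zheng et al. (2021) is therefore real for every method that accesses the design through products. It is, however, much smaller than the $p$ fits of the standard construction.

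The lower bound counts products and is not a lower bound on arithmetic operations. We have not optimized the logarithmic factors, and we make no claim about finite-sample performance. Three questions remain open: whether Theorem 1(C) can be attained in polynomial time, how the transition behaves for $n/2<p<nL^3$, and what the exact cost is when $d>s$ and $p<ns$.

## Supplementary Material

### S1. Preliminary lemmas

"With high probability" means with probability at least $1-Cp^{-5}$. We intersect at most $O(p^4)$ such events in any proof.

Let $\widehat\Sigma$ be the normalized Gram matrix of $m$ rows. Bernstein's inequality for subexponential variables (Vershynin (2018), Section 2.8) gives, for fixed $v,w$ and $1\le x\le m$,

$$P\Big\{|v^T(\widehat\Sigma-\Sigma)w|>C\|v\|\|w\|\sqrt{x/m}\Big\}\le2e^{-x}. \tag{S.1}$$

Suppose that a fixed $p\times p$ matrix $B$ satisfies $\|Bv\|\le c\|v\|$ for all $N$-sparse $v$, and that $NL=o(m)$. Apply (S.1) on $1/4$-nets of the unit spheres over all pairs of supports. There are at most $(9p)^{2N}$ pairs of net points, so with high probability

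$$\|(\widehat\Sigma-\Sigma)B\|_{(N)}\le Cc\sqrt{NL/m}. \tag{S.2}$$

**Lemma 1.** *Let $R$ be independent of the blocks used in (2.3). Let $\mathcal N$ be either $\|\cdot\|_\infty$ with $r=1$, or (2.6) with $R$ satisfying (2.5) and $DL=o(\widetilde n)$. With high probability,*

$$\|H\|\le M\|R\|,\qquad\mathcal N(R-\Sigma H)\le4M^2\kappa\|R\|.$$

*Proof.* In both cases $\mathcal N(W)\le2\|W\|$. Since $W_t$ is independent of $\widehat\Sigma_t$, (S.1) or (S.2) gives $\mathcal N\{(\widehat\Sigma_t-\Sigma)W_t\}\le\kappa\|W_t\|$ for all $t<T$ with high probability.

On this event, $W^*_{t+1}=(I-\Sigma/M)W_t$ is feasible in (2.3). Hence

$$\|W_{t+1}\|\le(1-M^{-2})\|W_t\|,\qquad\mathcal N(W^*_{t+1}-W_{t+1})\le2\kappa\|W_t\|.$$

In particular, $\sum_t\|W_t\|\le M^2\|R\|$ and $\|W_T\|\le\|R\|/p\le\kappa\|R\|$. The claims follow from the definition of $H$ and the identity

$$R-\Sigma H=W_T+\sum_{t<T}(W^*_{t+1}-W_{t+1}).\qquad\square$$

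The next lemma is a version of the homotopy argument of Xiao and Zhang (2013).

**Lemma 2.** *Let $\widehat\Sigma$ be based on $m$ rows, with $kL=o(m)$. With high probability, the following holds for every $k$-sparse $b^*$ with $\|b^*\|\le M$, every $\lambda\ge n^{-1/2}$, and every $c$ with $\|c-\widehat\Sigma b^*\|_\infty\le\lambda$. From $c$ and $\lambda$, $O(L)$ multiplications by $\widehat\Sigma$ produce $b$ with*

$$\|b-b^*\|\le C\sqrt k\lambda,\qquad\|b-b^*\|_1\le Ck\lambda,\qquad\|c-\widehat\Sigma b\|_\infty\le C\lambda.$$

*Proof.* Put $B=I-\widehat\Sigma/(2M)$, $\rho=1-1/(4M^2)$ and $K=3/(1-\rho)$. By (S.2), every principal submatrix of $B$ of order at most $20K^2k$ has norm at most $\rho$ with high probability.

Start at $b_0=0$. Obtain $b_{t+1}$ by soft thresholding $b_t+(c-\widehat\Sigma b_t)/(2M)$ at

$$\lambda_t=\max\big[\lambda,\ M\{(1+\rho)/2\}^t\big].$$

The vector being thresholded is $b^*+B(b_t-b^*)+w$, with $\|w\|_\infty\le\lambda_t/2$.

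We show by induction that $\|b_t-b^*\|\le K\sqrt k\lambda_t$, and that $b_t$ has at most $4K^2k$ nonzero entries outside the support of $b^*$. Both hold for $t=0$. A coordinate outside that support survives thresholding only if $B(b_t-b^*)$ exceeds $\lambda_t/2$ there in magnitude. If $\lfloor4K^2k\rfloor+1$ coordinates did so, the submatrix bound would be violated. Applying that bound on the union of the supports gives

$$\|b_{t+1}-b^*\|\le\rho\|b_t-b^*\|+\tfrac32\sqrt k\lambda_t\le K\sqrt k\lambda_{t+1}.$$

After $O(L)$ steps, $\lambda_t=\lambda$, which gives the first two conclusions.

From then on, $\|b_{t+1}-b_t\|\le\rho\|b_t-b_{t-1}\|$, because the iterates are sparse and soft thresholding is coordinatewise nonexpansive. After $O(L)$ further steps this difference is at most $\lambda$. Then $\|c-\widehat\Sigma b_t\|_\infty\le2M(\lambda+\|b_{t+1}-b_t\|_\infty)\le4M\lambda$. $\square$

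### S2. Proof of Proposition 1

Let $\widehat\Sigma_{\rm main}=X_1^TX_1/n_1$. Apply Lemma 2 with $c=X_1^Ty_1/n_1$, $b^*=\beta$ and $\lambda=C\sqrt{L/n}$. This gives (3.1). It also gives

$$\|X_1(\widehat\beta^{\rm init}-\beta)\|^2/n_1\le\|\widehat\beta^{\rm init}-\beta\|_1\|\widehat\Sigma_{\rm main}(\widehat\beta^{\rm init}-\beta)\|_\infty\le CsL/n,$$

so the mean squared residual is consistent for $\sigma^2$.

Next read $m=\lceil dL^2\rceil$ rows. By (S.1), Lemma 2 applies on these rows for every $j$, with $c=e_j$, $b^*=\omega_j$ and $\lambda=C\sqrt{L/m}$. No further products are needed. The resulting $\widehat\omega_j$ satisfy

$$\|\widehat\omega_j-\omega_j\|\le C\sqrt{dL/m},\qquad\|\widehat\omega_j-\omega_j\|_1\le Cd\sqrt{L/m}. \tag{S.3}$$

Take $\widehat\Omega_{jj}=e_j^T\widehat\omega_j$. This step uses $O(dp^2L^3)$ operations.

Finally,

$$\widehat\beta-\beta=\Omega X_1^T\varepsilon_1/n_1+(\Omega\widehat\Sigma_{\rm main}-I)(\beta-\widehat\beta^{\rm init})+(\widehat w-\Omega g).$$

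By (S.1), (3.1) and (2.1), the last two terms are $O_P(sL/n)$ and $O_P\{(nL)^{-1/2}\}$ in maximum norm. Given $X_1$, coordinate $j$ of the first term is centered normal with variance $\sigma^2\omega_j^T\widehat\Sigma_{\rm main}\omega_j/n_1$. By (S.1), this equals $\{1+o_P(1)\}\sigma^2\Omega_{jj}/n$ uniformly in $j$. $\square$

### S3. Proof of Theorem 1

By Proposition 1, it suffices to verify (2.1) and count products.

**Part (A).** Use (S.3) with $m=\lceil d^2L^3\rceil$, and set $\widehat w_j=\widehat\omega_j^Tg$. Then $\|\widehat\omega_j-\omega_j\|_1\le C/L$, which gives (2.1).

In the remaining parts we condition on the main sample, so $g$ is fixed. By scaling, assume $\|g\|_\infty=1$.

**Part (B).** Use the same $T$ blocks for all sets $G$. By Lemma 1, the solver output for every $G$ of level $\ell$ is within $\|\Omega\|_1\cdot4M^2\kappa\sqrt{q_\ell}\le\tau_\ell$ of $\Omega g_G$ in maximum norm. Therefore $\delta_G=b_G-\Omega g_G$ satisfies $\|\delta_G\|_\infty\le2\tau_\ell$. Its $j$th coordinate is zero unless $G$ meets the support of $\omega_j$. Moreover,

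$$\tau_\ell=2^{-\ell/2}\tau_0,\qquad\sqrt d\,\tau_0\le CL^{-2}.$$

Condition on the blocks. The expectation of (2.4) telescopes to $\sum_{G\text{ of level }J}b_G$. Each coordinate therefore has bias at most $2d\tau_J\le2\sqrt d\,\tau_0$.

We have $b_{G'}+b_{G''}-b_G=\delta_{G'}+\delta_{G''}-\delta_G$. Thus, in coordinate $j$, level $\ell$ contributes at most $d$ independent nonzero terms. Each is bounded by $6\cdot2^\ell\tau_\ell\le6\sqrt d\,\tau_0$ and has variance at most $36\tau_0^2$. Bernstein's inequality bounds the total deviation by

$$C(\sqrt{JL}+L)\sqrt d\,\tau_0\le C/L$$

with high probability. This proves (2.1).

There are $\lceil p/q_0\rceil\le CA^2L^9dp/n$ sets at level $0$. This is also the expected number selected at each level. Each selected set needs at most three solves, each solve uses $O(L)$ products, and there are $O(L)$ levels. We stop the procedure if the total number selected exceeds twice its mean, an event of vanishing probability. Each product and its thresholding step take $O(np)$ operations. Both cost bounds follow.

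**Part (C).** Since $D\le CdL$, Condition 1 gives, for large $n$,

$$CDL\le r\le2^{-J}p,\qquad DL=o(\widetilde n).$$

There are $O(L^2)$ pairs of a stage and a level. The procedure thus uses $O(L^3)$ blocks and $O(rL^3)=O(L^{14}dp/n)$ products.

Fix $j$ and drop it from the subscripts, writing $\omega=\omega_j$. Because $2^{-\ell}D\ge40L$, Chernoff's bound shows that in every chain $\omega_{F_\ell}$ is $N_\ell$-sparse and $|F_\ell|\le2^{1-\ell}p$, with high probability. Put

$$\zeta_\ell=(2^\ell DL^5)^{-1/2},\qquad Y=(R-\Sigma H)R^T .$$

By (2.5) and Lemma 1, every solve at level $\ell$ satisfies

$$\|H\|\sqrt{L/\widetilde n}\le C\zeta_\ell,\qquad\|Y\|_{(N)}\le C\sqrt N\zeta_\ell\quad(1\le N\le4D). \tag{S.4}$$

*Step 1: the error of one fit.* Let $\delta_\ell=b_\ell-\omega_{F_\ell}$. This vector is $2N_\ell$-sparse and supported in $F_\ell$. By (2.5), $\|RR^T\delta_\ell\|_{(2N_\ell)}\ge\|\delta_\ell\|/2$. Since $\omega_{F_\ell}$ is feasible in (2.7) and $R^T\omega=R^T\omega_{F_\ell}$,

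$$\|\delta_\ell\|\le4\|a_\ell-RR^T\omega\|_{(2N_\ell)}. \tag{S.5}$$

Using $e_j=\Sigma\omega$, we also have

$$a_\ell-RR^T\omega=Y^T(\widetilde\omega-\omega)-RH^T(\widehat\Sigma-\Sigma)\widetilde\omega. \tag{S.6}$$

We claim that, for a sufficiently large constant $K$, every stage and level satisfy

$$\|\delta_\ell\|\le K\sqrt{N_\ell}\,\zeta_\ell=\sqrt2K\,2^{-\ell}L^{-5/2}. \tag{S.7}$$

The constants $C$ below do not depend on $K$. At stage $0$, the right side of (S.6) is $-Y^T\omega$. Since $\omega$ is $d$-sparse and $\|\omega\|\le M$, (S.4) and (S.5) give (S.7).

*Step 2: the output of a stage.* Suppose that (S.7) holds at stage $i$. Rearranging (2.8) gives

$$\widetilde\omega-\omega=2^i\delta_i+\xi,\qquad\xi=\sum_{\ell<i}2^\ell\big\{\delta_\ell-2(\delta_\ell)_{F_{\ell+1}}\big\}. \tag{S.8}$$

The vector in braces is $\delta_\ell$ with its entries multiplied by independent random signs. These signs are not used in computing $\delta_\ell$. Let $z$ be any vector independent of stages $0,\dots,i$. Hoeffding's inequality at each of the $O(L)$ levels gives, with high probability,

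$$|z^T\xi|\le C\sqrt L\,\|z\|_\infty\sum_{\ell<i}2^\ell\|\delta_\ell\|\le CK\|z\|_\infty/L. \tag{S.9}$$

The triangle inequality also gives $\|\widetilde\omega\|\le M+CKL^{-3/2}$.

*Step 3: the next stage.* Consider a level $\ell\le i+1$ of stage $i+1$. Its matrix $Y$ depends only on the new chain and new blocks, so it is independent of all earlier stages. By (S.4), its entries are at most $C\zeta_\ell$ in magnitude. Applying (S.9) to its columns yields

$$\|Y^T\xi\|_\infty\le CK\zeta_\ell/L .$$

The vector $2^i\delta_i$ in (S.8) is $2N_i$-sparse, and $N_i\le2N_\ell$. Applying (S.4) with $N=\max(2N_i,2N_\ell)$ gives

$$\|Y^T2^i\delta_i\|_{(2N_\ell)}\le CKL^{-5/2}\sqrt{N_\ell}\,\zeta_\ell .$$

The block defining $\widehat\Sigma$ in (S.6) is independent of $H$, $R$ and $\widetilde\omega$. Each column of $HR^T$ has norm at most $\sqrt2\|H\|$. Hence (S.1) and (S.4) bound the last term of (S.6) by $C\zeta_\ell\|\widetilde\omega\|$ in maximum norm.

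Substituting these three bounds into (S.5), the new error is at most $C_1(1+K/L)\sqrt{N_\ell}\,\zeta_\ell$, with $C_1$ independent of $K$. Taking $K\ge2C_1$ closes the induction once $L\ge K$.

*Step 4: the last stage.* At stage $J$ we have $N_J\le CL$, so

$$\|2^J\delta_J\|_1\le\sqrt{2N_J}\,2^J\|\delta_J\|\le CKL^{-2}.$$

Together with (S.8) and (S.9) for $z=g$, this gives $|g^T(\widetilde\omega-\omega)|\le CK/L$. A union bound over $j$ proves (2.1). $\square$

### S4. Simulating adaptive products by independent rows

Let $\vartheta$ be a random parameter, and let $\Gamma=I+\Delta$ be a covariance matrix depending on $\vartheta$, with $\|\Delta\|\le1/2$. Given $\vartheta$, let $Z$ have $n-1$ independent $N(0,\Gamma)$ rows. A procedure receives side information that is independent of $Z$ given $\vartheta$, and requests $Q<n-1$ products with $Z$.

We may assume that its right queries $v_t$ are orthonormal, and likewise its left queries $u_t$. Indeed, the answer is already known on the span of earlier queries of the same type.

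At a given step, let $V$ and $U$ collect the earlier right and left queries. The new information in a right query $v$ is $(I-UU^T)Zv$. The new information in a left query $u$ is $(I-VV^T)Z^Tu$. We regard these vectors as the answers. The *transcript* consists of the answers, the side information and the coins.

In the *simulated experiment*, draw independent vectors $\xi_t\sim N(0,I_{n-1})$ and $z_t\sim N(0,\Gamma)$ for $t\le Q$. Answer a right query at step $t$ by $(I-UU^T)\xi_t$, and a left query by $(I-VV^T)z_t$. Let $V_*$ collect all right queries made.

**Lemma 3.** *If $nL^2\|\Delta V_*\|_F^2\to0$ in probability in the simulated experiment, then the total variation distance between the true and simulated joint laws of $\vartheta$ and the transcript tends to zero. If $\Delta=0$, the laws coincide.*

*Proof.* Let $V_\perp$ and $U_\perp$ be orthonormal complements of $V$ and $U$. Put $B=(I-UU^T)ZV$, which is determined by the past answers.

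Each query is a function of the past. By induction, the law of $Z$ given $\vartheta$ and the past is therefore its Gaussian conditional law given $U^TZ$ and $ZV$, with $U,V$ treated as fixed. Thus $U_\perp^TZV_\perp$ has independent Gaussian rows. Its mean is $U_\perp^TB(V^T\Gamma V)^{-1}V^T\Delta V_\perp$, and each row has covariance

$$V_\perp^T\Gamma V_\perp-V_\perp^T\Delta V(V^T\Gamma V)^{-1}V^T\Delta V_\perp .$$

This proves the assertion for $\Delta=0$.

All the covariance matrices involved have eigenvalues in $[1/2,3/2]$. For two such Gaussian laws, the Kullback–Leibler divergence is at most a constant times the sum of the squared distance between means and the squared Frobenius distance between covariances. Let $k_t$ be the divergence of the simulated answer law at step $t$ from the true one, given $\vartheta$ and the past.

For a right query $v_t$, the true mean has norm at most $2\|B\|\|\Delta v_t\|$. The true covariance is a multiple of the identity, with a multiplier within $2\|\Delta v_t\|$ of one. Hence

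$$k_t\le C(\|B\|^2+n)\|\Delta v_t\|^2 .$$

For a left query $u_t$, use the identity

$$\Delta V(I+V^T\Delta V)^{-1}=(I+\Delta VV^T)^{-1}\Delta V .$$

It shows that the true mean has norm at most $2\|\Delta VB^Tu_t\|$. The covariances differ by at most $\|\Delta V\|_F$ in Frobenius norm. Hence

$$k_t\le C\big(\|\Delta VB^Tu_t\|^2+\|\Delta V\|_F^2\big).$$

We sum these bounds along a simulated path. Let $\Xi=(\xi_1,\dots,\xi_Q)$, so that $\|\Xi\|\le3\sqrt n$ with probability tending to one. Set $u_t=0$ at right queries and $v_t=0$ at left queries. Then $\|B\|\le\|\Xi\|$ at every step, and

$$VB^Tu_t=\sum_{i<t}(\xi_i^Tu_t)v_i .$$

The matrix $(\xi_i^Tu_t)_{i,t}$ has norm at most $\|\Xi\|$. Its strictly upper triangular part has norm at most $\lceil\log_2Q\rceil\|\Xi\|$. To see this, split the triangle dyadically into $\lceil\log_2Q\rceil$ families of rectangles, with disjoint rows and columns within each family. It follows that, when $\|\Xi\|\le3\sqrt n$,

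$$\sum_tk_t\le CnL^2\|\Delta V_*\|_F^2 .$$

Thus $\sum_tk_t\to0$ in simulated probability.

Fix $\epsilon>0$. Define a hybrid experiment that uses the true answer laws until the first step at which the running sum of the $k_t$ would exceed $\epsilon$. From that step on, it uses the simulated answer laws. By the chain rule and Pinsker's inequality, its total variation distance from the simulated experiment is at most $\sqrt{\epsilon/2}$.

Its distance from the true experiment is at most its probability of switching, which is at most $P_{\rm sim}(\sum_tk_t>\epsilon)+\sqrt{\epsilon/2}$. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

### S5. Proof of Theorem 2

*Step 1: the alternatives.* Put

$$d_0=d-1,\qquad a=h\sqrt L/d_0,\qquad b=(nL)^{-1/2},\qquad\nu=\lfloor p/(2d_0)\rfloor .$$

The assumptions imply $Q<n-1$ and

$$a^2d_0\to0,\qquad b^2d_0\to0,\qquad a^2(Q+L)=o(1/L),\qquad d_0L/\nu\to0. \tag{S.10}$$

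Choose $j$ uniformly from $\{1,\dots,\lfloor p/2\rfloor\}$. Among the indices above $\lfloor p/2\rfloor$, fix $d_0$ disjoint groups of size $\nu$. Let $\psi\in\{0,\pm1\}^p$ have exactly one nonzero entry in each group and none elsewhere, with independent uniform positions and signs.

Given $\vartheta=(j,\psi)$, generate each observation by

$$x_i=\eta_i+(a\eta_{ij}+by_i)\psi,$$

where $y_i\sim N(0,1)$ and $\eta_i\sim N(0,I_p)$ are independent. The joint density is proportional to $\exp[-\{y_i^2+\|x_i-(ax_{ij}+by_i)\psi\|^2\}/2]$. Hence the linear model holds with

$$\sigma^2=(1+d_0b^2)^{-1},\qquad\beta=b\sigma^2(\psi-ad_0e_j).$$

In particular, $\beta$ is $d$-sparse and $\beta_j=-\theta$, where $\theta=h\sigma^2/\sqrt n\ge h/(2\sqrt n)$.

For $k,l\ne j$, the precision matrix has entries

$$\Omega_{jj}=1+d_0a^2\sigma^2,\qquad\Omega_{jk}=-a\sigma^2\psi_k,\qquad\Omega_{kl}=1\{k=l\}-b^2\sigma^2\psi_k\psi_l .$$

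Its rows are $d$-sparse, $\|\Omega-I\|\to0$, and $\|\Omega\|_1\le2+h\sqrt L$ for large $n$. Every alternative therefore belongs to the stated subclass.

The covariance of $x_i$ given $y_i$ is $\Gamma=I+\Delta$, with $\Delta=a(\psi e_j^T+e_j\psi^T)+a^2\psi\psi^T$. By (S.10), $\|\Delta\|\to0$ and

$$\|\Delta V_*\|_F^2\le Ca^2\big(d_0\|V_*^Te_j\|^2+\|V_*^T\psi\|^2\big). \tag{S.11}$$

*Step 2: reduction to independent rows.* Multiply $X$ on the left by an orthogonal matrix, depending only on $y$, whose first row is $y^T/\|y\|$. Given $\vartheta$ and $y$, the first row of the result is $z_0\sim N(b\|y\|\psi,\Gamma)$. The other rows form an independent matrix $Z$ as in Section S4.

Give $(y,z_0)$ to the procedure for free. Each product with $X$ can then be computed from one product with $Z$.

In the simulated experiment, let $S$ have rows $z_0,z_1,\dots,z_Q$ and columns $S_1,\dots,S_p$. The transcript is a function of $(y,S,\Xi)$ and the coins. Define

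$$\mu_j=aS_j+b\|y\|(1,0,\dots,0)^T .$$

Under the null, $S$ has independent standard normal entries. Under $\vartheta$, column $k$ is shifted by $\psi_k\mu_j$, and the law of $(y,S_j)$ is unchanged. Averaging over $\psi$, the likelihood ratio of $(y,S)$ given $j$ is

$$\Lambda_j=\prod_G\Lambda_{jG},\qquad\Lambda_{jG}=\frac1\nu\sum_{k\in G}e^{-\|\mu_j\|^2/2}\cosh(\mu_j^TS_k),$$

where $G$ runs over the $d_0$ groups.

Under the null, Gaussian tail bounds and (S.10) show that, with probability tending to one,

$$\|\mu_j\|^2\le C/L,\qquad\max_k|\mu_j^TS_k|\le C,\qquad\sum_k(\mu_j^TS_k)^2\le Cp/L \tag{S.12}$$

for all $j\le p/2$. Here $k$ ranges over the union of the groups.

Given $(y,S_j)$, the summands in the $\Lambda_{jG}$ are independent with mean one. When $\|\mu_j\|^2\le C/L$, truncating them at $|\mu_j^TS_k|\le C'$ for a large constant $C'$ makes them bounded and changes their means by $O(p^{-5})$. Hoeffding's inequality then gives, simultaneously in $j$ and $G$ and with probability tending to one,

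$$|\Lambda_{jG}-1|\le C\sqrt{L/\nu},\qquad\Big|\sum_G(\Lambda_{jG}-1)\Big|\le C\sqrt{d_0L/\nu}.$$

Consequently,

$$\max_j|\log\Lambda_j|\le C\big(\sqrt{d_0L/\nu}+d_0L/\nu\big)=o(1). \tag{S.13}$$

Under the null, take $j$ uniform and independent of everything else. The total variation distance between the null and mixture laws of $(j,y,S)$ is $E_0(1-\Lambda_j)_+$, which tends to zero by (S.13). In particular, (S.12) and (S.13) also hold with probability tending to one under the simulated mixture.

*Step 3: the queries nearly miss the hidden directions.* Work under the simulated mixture, on the event where (S.12) and (S.13) hold. Condition on $(y,S,\Xi)$ and the coins. Then $V_*$ is fixed, and $\vartheta$ has its posterior law given $(y,S)$. All expectations in this step are conditional.

By (S.13), every posterior probability of $j$ is at most $C/p$. Thus $E\|V_*^Te_j\|^2\le CQ/p$.

Given $j$, the groups remain independent. For $k\in G$, (S.12) gives

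$$E(\psi_k^2\mid j)=\frac{\cosh(\mu_j^TS_k)}{\sum_{l\in G}\cosh(\mu_j^TS_l)}\le\frac C\nu,\qquad|E(\psi_k\mid j)|=\frac{|\sinh(\mu_j^TS_k)|}{\sum_{l\in G}\cosh(\mu_j^TS_l)}\le\frac{C|\mu_j^TS_k|}\nu .$$

Within a group, the second-moment matrix of $\psi$ is diagonal, because only one entry is nonzero. Hence

$$\|{\rm Cov}(\psi\mid j)\|\le Cd_0/p,\qquad\|E(\psi\mid j)\|^2\le Cd_0^2/(pL).$$

It follows that $E\|V_*^T\psi\|^2\le CQd_0/p+Cd_0^2/(pL)$. Substituting into (S.11),

$$nL^2E\|\Delta V_*\|_F^2\le C\left(\frac{h^2L^3nQ}{dp}+\frac{h^2L^2n}p\right)\to0 .$$

By Markov's inequality, the hypothesis of Lemma 3 holds.

*Step 4: conclusion.* Consider the joint law of $j$ and the reported intervals. By Lemma 3, the true mixture is within $o(1)$ of the simulated mixture in total variation. By Step 2, the latter is within $o(1)$ of the simulated null, which equals the true null.

Validity at the alternatives therefore gives $P_0(-\theta\in I_j)\ge1-\alpha-o(1)$, with $j$ uniform. Validity at the null gives $P_0(0\in I_j)\ge1-\alpha-o(1)$. An interval containing both points has length at least $\theta$. Hence $P_0(|I_j|\ge\theta)\ge1-2\alpha-o(1)$. $\square$

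### S6. Proof of Proposition 2

The lower bound is Corollary 1 with $d=s$, since $\mathcal P(s,s)\subseteq\mathcal P(s,p)$.

For the upper bound, read $T+1$ blocks of $m=\lceil s^2L^3\rceil$ rows, and use the other rows as the main sample. The construction of $\widehat\beta^{\rm init}$ and $\widehat\sigma$ did not use sparsity of $\Omega$.

For each $j$, apply (2.3) to $R=e_j$ on the first $T$ blocks, with $\mathcal N=\|\cdot\|_\infty$ and $m$ in place of $\widetilde n$. This needs no further products. By Lemma 1, the outputs satisfy $\|H_j\|\le M$ and $\|e_j-\Sigma H_j\|_\infty\le C/(sL)$. Now

$$\widehat\beta_j^{\rm init}+H_j^Tg-\beta_j=H_j^TX_1^T\varepsilon_1/n_1+(\widehat\Sigma_{\rm main}H_j-e_j)^T(\beta-\widehat\beta^{\rm init}).$$

By (S.1) and (3.1), the last term is $o_P(n^{-1/2})$ uniformly in $j$. The first is conditionally normal with variance $\{1+o_P(1)\}\sigma^2H_j^T\Sigma H_j/n$.

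The quantity $H_j^T\Sigma H_j$ is bounded above. It is bounded away from zero because $e_j^T\Sigma H_j\to1$. The last block estimates it consistently, uniformly in $j$, by (S.1). The resulting normal intervals are valid and have length $O_P(n^{-1/2})$. $\square$
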